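# Complex-Valued Networks Can Be Trained to Zero Loss at the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

It has long been suggested that complex weights make neural networks easier to optimize. We prove this at the smallest size at which it can be true. Consider a complex network of any depth with polynomial or rational activations, and assume only that it can fit a set of label vectors of positive measure. For almost all labels and initial weights, gradient descent with a small, randomly centered quadratic penalty of strength $\lambda$ converges to training loss $O(\lambda^2)$. It converges to zero loss once the penalty is switched off. For polynomial activations the penalty is weight decay toward a random point. Without any penalty, and for every meromorphic activation, almost every run that stays bounded and stable reaches a global minimum. For fully-connected tanh networks this requires only as many parameters as samples. Both statements fail for real networks of every width.

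## 1 Introduction

Neural networks are trained by gradient methods on non-convex losses, and explaining their success is a central problem of learning theory. For real networks, global convergence has been proved when the network is very wide [10], and with nearly linear overparameterization under assumptions on the data and the initialization [7]. Such assumptions cannot simply be dropped, because real networks have sub-optimal local minima however wide they are [8].

Complex-valued networks have performed well in signal processing, vision and audio [14, 24]. They share the universal approximation property of real networks [26], which directs attention to training. Zhang, Gao and Zhou [29] compared the critical points of complex and real networks and suggested that optimal solutions are easier to find in the complex case. They gave no convergence result.

Several works support this suggestion in special cases. Andoni et al. [5] used complex perturbations to leave local minima when learning low-degree polynomials. Nitta [20] studied saddles created by duplicating a complex neuron, and Wu et al. [27] analyzed gradient descent for a single neuron. Liu [17] proved that shallow complex networks with quadratic activation, and width at least the input dimension, have no spurious local minima. He conjectured the same for deep networks and for activations such as tanh. Qi, Michałek and Lim [22] showed that the best approximation of a generic point from a complex variety avoids any given proper subvariety, which is a statement about global minimizers. Newton-type continuation methods solve generic complex polynomial systems [23], but they do not follow the gradient.

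Three obstacles separate these results from a training guarantee: spurious local minima, degenerate saddles, and weights that escape to infinity. Standard theory excludes only strict saddles [16], and recent extensions require conditions on the leading Taylor term [3]. Our contributions are the following.

- For polynomial and rational networks we remove all three obstacles. If the network can fit a set of labels of positive measure, then gradient descent with a small penalty fits almost every label vector from almost every initial point (Theorem 2).
- For all meromorphic activations we show that unregularized gradient descent avoids every saddle and, under the same condition, meets no spurious local minimum (Theorem 4). This proves Liu's conjecture for almost all labels, throughout the range in which interpolation is possible.
- We show that real networks violate both conclusions at every width, on an open set of labels (Theorem 3).

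The results are asymptotic, and we do not bound the training time. Section 2 describes the networks. Section 3 proves global convergence with a penalty, and Section 4 treats the unregularized dynamics. Section 5 lists open problems.

## 2 Holomorphic Networks

Let $\sigma$ be meromorphic on $\mathbb C$, for example a polynomial, a rational function, $\sin$ or $\tanh$. A network of depth $D\ge2$ is
$$f(\theta;x)=W^D\sigma\big(\cdots\sigma(W^1x+b^1)\cdots\big)+b^D ,$$
where $\theta\in\mathbb C^p$ collects all weights and biases. Fix inputs $x_1,\dots,x_n$, and let $\Omega$ be the set of $\theta$ for which no pre-activation on these inputs is a pole. It is obtained by removing a proper analytic subset at each layer, so it is open, connected and of full measure. For labels $y\in\mathbb C^n$ put
$$F(\theta)=\big(f(\theta;x_1),\dots,f(\theta;x_n)\big),\qquad L(\theta)=\tfrac12\|F(\theta)-y\|^2 .$$

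Theorems 2 and 4 depend only on the holomorphic map $F:\Omega\to\mathbb C^n$. They therefore also cover convolutional, residual, recurrent and vector-valued networks. They do not cover the piecewise-defined zReLU of [29], whose inactive regions create flat local minima.

Let $J(\theta)$ be the complex Jacobian of $F$, and define the *capacity* $\kappa=\max_\theta\operatorname{rank}J(\theta)$. If $\kappa<n$, then $F(\Omega)$ is null by Sard's theorem. If $\kappa=n$, then $F(\Omega)$ has interior. Thus **$\kappa=n$ holds exactly when the network can fit a set of labels of positive measure.** For standard networks this is a parameter count.

**Theorem 1.** *For almost all inputs $x_1,\dots,x_n\in\mathbb R^d$:*

*i) if $\sigma=\tanh$, then $\kappa=\min\{n,p\}$ for every depth and all widths;*

*ii) if $\sigma(z)=z^k$ with $k\ge5$, and the first hidden layer has $m$ neurons, then $\kappa\ge\min\{n,\,m(d+1),\,\binom{d+k}{k}\}$. This also holds for the network $\sum_{j\le m}(w_j^\top x+b_j)^k$, which has $p=m(d+1)$.*

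Theorem 1 follows quickly from results of Fefferman [11] and Alexander and Hirschowitz [4], as shown in Appendix A.1. See [13] for full-rank results on tanh networks and [19] for other activations.

We end this section with notation and standard facts. We regard $\mathbb C^p$ as $\mathbb R^{2p}$ with $\langle v,w\rangle=\operatorname{Re}v^*w$. We write $r=F-y$, $H=\nabla^2L$, and $s_n(J)$ for the $n$-th singular value. Then $\nabla L=J^*r$ and
$$\langle w,Hw\rangle=\|Jw\|^2+\operatorname{Re}\,r^*D^2F[w,w].$$
The last term changes sign when $w$ is replaced by $\mathrm iw$. This gives the identity behind the theorem of Andreotti and Frankel [6]:
$$\langle w,Hw\rangle+\langle \mathrm iw,H(\mathrm iw)\rangle=2\|Jw\|^2. \tag{1}$$
A *second-order point* is a critical point with positive semidefinite Hessian. The letter $C$ denotes constants that may change from line to line.

Let $\mathcal L$ be real analytic on $\Omega$. A *run* is a trajectory of the flow $\dot\theta=-\nabla\mathcal L$, or of gradient descent with a fixed step $\eta>0$. We write $\Phi$ for the time-one map or the descent map, and $\theta_j=\Phi^j(\theta_0)$.

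- A flow run is *confined* if it has an accumulation point in $\Omega$.
- A descent run is *confined* if the segments $[\theta_j,\theta_{j+1}]$ eventually lie in a compact subset of $\Omega$ on which $\eta\|\nabla^2\mathcal L\|<2$.
- A critical point is *thin* if it has a neighborhood $U$ such that the points whose forward $\Phi$-orbit stays in $U$ form a null set.

**Lemma 1.**

*i) Every confined run converges to a critical point $\theta_*$, and $\sum_{i\ge j}\|\nabla\mathcal L(\theta_i)\|=O(j^{-\alpha})$ for some $\alpha>0$. Convergence is exponential if $|\mathcal L-\mathcal L(\theta_*)|\le C\|\nabla\mathcal L\|^2$ near $\theta_*$.*

*ii) If such a limit is not a second-order point, then it is thin.*

*iii) For the flow, and for descent with all but at most $2p$ step sizes, the initial points whose run converges to a thin point form a null set.*

These facts are standard [2, 16, 18]. Appendix C gives the details in the form used here.

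## 3 Global Convergence

In this section $F$ is rational and $\Omega$ is Zariski open. A *penalty map* is a rational map $G$, holomorphic on $\Omega$, such that its Jacobian $J_G$ is everywhere injective and every set $\{\theta\in\Omega:\|G(\theta)\|\le R\}$ is compact.

For polynomial activations we take $G(\theta)=\theta$. For rational activations we let $G$ list $\theta$ together with all hidden activations on the training inputs. Bounding $G$ then keeps each layer in turn away from the poles. Given an *anchor* $a$, define
$$L_\lambda(\theta)=L(\theta)+\tfrac\lambda2\|G(\theta)-a\|^2 .$$
Our first main result is the following.

**Theorem 2.** *Suppose that $\kappa=n$. For all $(y,a)$ outside a real algebraic hypersurface, there are $C,\lambda_0>0$ such that the following hold for every $\lambda\in(0,\lambda_0)$.*

*i) Every second-order point $\theta$ of $L_\lambda$ satisfies*
$$\|G(\theta)\|\le C,\qquad s_n(J(\theta))\ge 1/C,\qquad \|F(\theta)-y\|\le C\lambda .$$

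*ii) The gradient flow of $L_\lambda$ converges to such a point from almost every $\theta_0\in\Omega$. For each compact $K\subset\Omega$, so does gradient descent with any sufficiently small step, from almost every $\theta_0\in K$.*

*iii) If the penalty is switched off at any sufficiently late time of such a run, the run converges exponentially fast to a point with $F(\theta)=y$.*

By Theorem 1, the network $\sum_j(w_j^\top x+b_j)^k$ with $k\ge5$ is trained to zero loss on $n\le\binom{d+k}k$ generic samples as soon as $p\ge n$. When $p<n$, no algorithm can achieve this. Theorem 2 has three further consequences.

- Any label vector becomes generic after an arbitrarily small random perturbation. For almost every real $y$, it suffices to add a random imaginary part, by Fubini's theorem. The real part of the output, which is the readout of [29], then fits $y$ exactly.
- Suppose the inputs are rational with common denominator $M$. A one-hidden-layer tanh or logistic network is then rational in the variables $\zeta=e^{w/M}$, one for each first-layer parameter $w$. The theorem applies in these coordinates, with the $\zeta^{-1}$ added to $G$.
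- Gradient descent computes an exact decomposition of a generic complex tensor with the least possible number of rank-one terms. Indeed, the generic rank is the least number of terms for which $\kappa=n$.

Both genericity assumptions are needed. For $F(\theta)=\theta^3$ and $a=0$, the origin is a local minimum of every $L_\lambda$. For $F(s,t)=(s,s^2t)$ and $y=(0,1)$, the origin is a local minimum of $L$, and penalties anchored near it do not remove the obstruction. Real networks behave differently even for generic data.

**Theorem 3.** *Let $\sigma=\tanh$ or $\sigma(z)=z^k$ with $k\ge3$, and let $n\ge(d+3)^2/2$. For almost all real inputs there is a nonempty open set $Y\subset\mathbb R^n$ with the following property. For every $y\in Y$ and every width, the real one-hidden-layer network has a local minimum $\theta_*$ with $L(\theta_*)>0$. Moreover:*

*i) gradient flow converges to loss $L(\theta_*)$ from every point near $\theta_*$;*

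*ii) for all $a$ near $\theta_*$ and all $\lambda>0$, the function $L+\frac\lambda2\|\theta-a\|^2$ has a local minimum at which $L\ge L(\theta_*)$.*

The proof, in Appendix A.2, uses the neuron splitting of Fukumizu and Amari [12]. It is close to the constructions of [8], which give a positive measure of labels when $d=1$.

The idea behind Theorem 2 is as follows. Apply (1) to the map $(F,\sqrt\lambda G)$. At a second-order point, the Hessian $H_\lambda$ of $L_\lambda$ then satisfies
$$0\preceq H_\lambda\preceq 2A_\lambda,\qquad A_\lambda=J^*J+\lambda J_G^*J_G\succ0 . \tag{2}$$
An upper bound on the Hessian forces the point to move when the problem changes. Varying $\lambda$, we find that a family of second-order points escaping to infinity must do so at least as fast as $\lambda^{-1/2}$. This is incompatible with $L_\lambda\ge0$. Varying $(y,a)$, we find that the limits of a bounded family fill an open set. They therefore cannot all lie where $J$ loses rank.

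We use the basic properties of semialgebraic and globally subanalytic sets [9]. Both classes are closed under first-order definitions and admit definable choice. Their bounded one-variable functions have one-sided limits. A set with empty interior is null, and in the semialgebraic case it lies in an algebraic hypersurface. We also use Puiseux's theorem with parameters.

**Lemma 2** (Pawłucki [21], with analytic cell decomposition and polynomial boundedness [9]). *Let $Y$ be a nonempty open set, and let $\varphi:Y\times(0,\varepsilon)\to\mathbb R^N$ be globally subanalytic, for instance semialgebraic. After replacing $Y$ by a ball inside it and decreasing $\varepsilon$, either $\varphi\equiv0$ or*
$$\varphi(\xi,t)=t^{\beta}\psi(\xi,t^{1/q}).$$
*Here $\beta\in\mathbb Q$, $q\in\mathbb N$, the map $\psi$ is real analytic on $Y\times(-\varepsilon^{1/q},\varepsilon^{1/q})$, and $\psi(\xi,0)\ne0$ on $Y$.*

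Write $\xi=(y,a)$. A *branch* is a semialgebraic map $\theta(\xi,\lambda)$ on a set $Y\times(0,\varepsilon)$, with $Y$ nonempty and open, whose value is always a second-order point of $L_\lambda$ for the data $\xi$.

**Lemma 3** (no escape to infinity). *After shrinking its domain, every branch is analytic in $(\xi,\lambda^{1/q})$ up to $\lambda=0$ for some $q$. Its limit $\bar\theta(\xi)$ at $\lambda=0$ lies in $\Omega$.*

**Proof.** Apply Lemma 2 to $\theta$ and to $z=G(\theta)-a$. If $z$ stays bounded as $\lambda\to0$, then $\theta$ stays in a compact subset of $\Omega$ for each $\xi$, and the claim follows. Otherwise
$$z=\lambda^{-\beta}\psi(\xi,\lambda^{1/q}),\qquad \beta>0,\qquad z_0:=\psi(\xi,0)\ne0 .$$

Let $V(\xi,\lambda)=L_\lambda(\theta(\xi,\lambda))$. Since $\theta$ is critical,
$$\partial_\lambda V=\tfrac12\|z\|^2,\qquad \nabla_yV=y-F(\theta).$$
As $V\ge0$, the function $\|z\|^2$ is integrable at $\lambda=0$. Hence $\beta<1/2$.

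Put $v=\partial_\lambda\theta$. Equality of the mixed partial derivatives of $V$ gives
$$Jv=\partial_\lambda F(\theta)=-\tfrac12\nabla_y\|z\|^2=O(\lambda^{-2\beta}).$$
We also have $J_Gv=\partial_\lambda z=-\beta\lambda^{-\beta-1}(z_0+o(1))$. Differentiating the equation
$$J^*(F-y)+\lambda J_G^*(G-a)=0 \tag{3}$$
in $\lambda$ gives $H_\lambda v=-J_G^*z$. Therefore
$$\langle v,H_\lambda v\rangle=-\langle J_Gv,z\rangle=\beta\lambda^{-2\beta-1}\big(\|z_0\|^2+o(1)\big).$$
On the other hand, (2) gives
$$\langle v,H_\lambda v\rangle\le2\|Jv\|^2+2\lambda\|J_Gv\|^2=O(\lambda^{-4\beta})+2\beta^2\lambda^{-2\beta-1}\big(\|z_0\|^2+o(1)\big).$$
Since $4\beta<2\beta+1$, the first term is negligible. Thus $\beta\le2\beta^2$, which contradicts $0<\beta<1/2$. $\square$

**Lemma 4** (limits fill an open set). *The map $\xi\mapsto\bar\theta(\xi)$ of Lemma 3 has surjective derivative at every point.*

**Proof.** Differentiating (3) in the direction $(y',a')$ gives
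$$H_\lambda\,D_\xi\theta[y',a']=J^*y'+\lambda J_G^*a' .$$
Define a real-linear map of $\mathbb C^p$ by $M_\lambda w=D_\xi\theta[Jw,J_Gw]$. Then $H_\lambda M_\lambda=A_\lambda$. In particular $H_\lambda$ is invertible, and (2) yields
$$\det\nolimits_{\mathbb R}M_\lambda=\frac{\det_{\mathbb R}A_\lambda}{\det_{\mathbb R}H_\lambda}\ge2^{-2p}.$$
By Lemma 3, as $\lambda\to0$ the map $M_\lambda$ tends to
$$w\mapsto D\bar\theta\big[J(\bar\theta)w,\,J_G(\bar\theta)w\big].$$
This limit has nonzero determinant, so $D\bar\theta$ is surjective. $\square$

**Proof of Theorem 2.** i) Put
$$\chi(\theta)=\min\big\{s_n(J(\theta)),\,(1+\|G(\theta)\|)^{-1}\big\},$$
and let $\omega(\xi,\lambda)$ be the infimum of $\chi$ over the second-order points of $L_\lambda$. Such points exist because $L_\lambda$ has compact sublevel sets. The function $\omega$ is bounded and semialgebraic, so it has a limit as $\lambda\to0$. The set $\Sigma$ of $\xi$ for which this limit is zero is semialgebraic.

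Suppose that $\Sigma$ has interior. Definable choice gives a branch over this interior with $\chi(\theta)\le\omega+\lambda$. By Lemma 3 and continuity, $\chi(\bar\theta(\xi))=0$ on an open set of $\xi$, so $\operatorname{rank}J(\bar\theta(\xi))<n$ there. By Lemma 4, the points $\bar\theta(\xi)$ fill an open subset of $\Omega$. All $n\times n$ minors of $J$ then vanish on the connected set $\Omega$, contrary to $\kappa=n$.

Hence $\Sigma$ lies in an algebraic hypersurface. For $\xi\notin\Sigma$, the first two bounds in i) hold for all small $\lambda$. The third follows from (3), because $J_G$ and $G-a$ are bounded on the compact set $\{\|G\|\le C\}$.

ii) Every flow run stays in a compact sublevel set of $L_\lambda$. For descent, take a sublevel set $K'\supset K$ and $\delta>0$ such that the closed $\delta$-neighborhood $K''$ of $K'$ lies in $\Omega$. Let $\eta$ be so small that $\eta\|\nabla L_\lambda\|\le\delta$ and $\eta\|H_\lambda\|<1$ on $K''$. Then each step from $K'$ decreases $L_\lambda$, so the run is confined. For small $\eta$, Lemma 1 now gives convergence to a second-order point from almost every initial point.

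iii) The set $\mathcal K=\{\|G\|\le C,\ s_n(J)\ge1/C\}$ is compact and independent of $\lambda$. Put $s=1/(2C)$. Choose $\rho>0$ such that the closed $3\rho$-neighborhood of $\mathcal K$ lies in $\Omega$ and has $s_n(J)\ge s$. Decrease $\lambda_0$ so that $4C\lambda_0\le s\rho$. Take $\eta$ so small that $\eta\|\nabla L\|\le\rho$ and $\eta\|H\|\le1$ on this neighborhood.

At all late times the run is within $\rho$ of $\mathcal K$ and has $\|r\|\le2C\lambda$. Consider an unpenalized step from a point within $2\rho$ of $\mathcal K$. It decreases $L$ by at least $\frac\eta2\|\nabla L\|^2$, and $\|\nabla L\|\ge s\|r\|$. Hence
$$\|r_j\|-\|r_{j+1}\|\ge\tfrac s2\|\theta_{j+1}-\theta_j\|\ge\tfrac{\eta s^2}2\|r_j\| .$$
By induction, the remaining path has length at most $4C\lambda/s\le\rho$ and stays within $2\rho$ of $\mathcal K$. Both $r_j$ and $\theta_j$ therefore converge exponentially, with $r_j\to0$. For the flow, the same argument uses $-\frac{d}{dt}\|r\|\ge s\|\dot\theta\|\ge s^2\|r\|$. $\square$

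## 4 Optimization Dynamics

We now remove the penalty and allow any holomorphic map $F$ on a connected open set $\Omega\subset\mathbb C^p$. Our second main result describes the runs of $L$ itself.

**Theorem 4.** *For almost every $y\in\mathbb C^n$, the following holds for gradient flow, and for gradient descent with all but at most $2p$ step sizes. For almost every $\theta_0$, if the run is confined, then it converges exponentially fast to a local minimum $\theta_*$ with $\operatorname{rank}J(\theta_*)=\kappa$.*

*If $\kappa=n$, then $F(\theta_*)=y$, and every local minimum of $L$ has zero loss.*

Consider a fully-connected complex tanh network with $p\ge n$ and generic data. By Theorem 4 it has no spurious local minimum. Almost every flow trajectory either fits the data or leaves every compact subset of $\Omega$. Unlike Theorem 2, this theorem does not exclude the second alternative.

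The proof runs as follows. The difficult limits are the second-order points at which $J$ loses rank. Near such a point, genericity of $y$ and identity (1) make the small Hessian eigenvalues cancel to first order. Volume in the slow directions can then contract only at a rate quadratic in the rate of instability. Most trajectories move on before this contraction accumulates. So a set of positive volume cannot collapse onto the critical set, which is too small to receive it.

We begin with two consequences of genericity. The first is a Sard-type count; see [15] for a related use of generic data.

**Lemma 5.** *For almost every $y$ and every $h$, the critical points of $L$ with $\operatorname{rank}J=h$ form a countable union of smooth images of manifolds of dimension at most $2(p-h)$. The dimensions are strictly smaller if $h<\kappa$.*

**Proof.** The set $\{\operatorname{rank}J=h\}$ is a difference of analytic sets. It is therefore a countable union of real submanifolds $Z$, with $\dim Z<2p$ if $h<\kappa$. The bundle
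$$\{(\theta,v):\theta\in Z,\ J(\theta)^*v=0\}$$
has dimension $\dim Z+2(n-h)$. Map it to $\mathbb C^n$ by $(\theta,v)\mapsto F(\theta)-v$. The fiber over $y$ projects onto the set of critical points in $Z$. By Sard's theorem, almost every fiber is empty or a manifold of dimension $\dim Z-2h$. $\square$

The second is an inequality in the spirit of Verdier's regularity condition [25].

**Lemma 6.** *For almost every $y$ and every compact $K\subset\Omega$, there is $C$ such that*
$$\|J(\theta)w\|\le C\big(\|H(\theta)w\|+\|\nabla L(\theta)\|\,\|w\|\big)\qquad(\theta\in K,\ w\in\mathbb C^p).$$

**Proof.** By a countable covering, we may assume that $K$ is a closed ball and that $y$ ranges over a ball. The set of $y$ for which no $C$ works is globally subanalytic. Suppose it has interior. Definable choice gives points $\theta(y,t)\in K$, for $0<t<1$, at each of which some unit vector $w$ satisfies
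$$\|Hw\|+\|\nabla L\|<t\|Jw\|. \tag{4}$$

Let $\Gamma(y,t)$ be the gradient of the loss with labels $y$ at $\theta(y,t)$. Apply Lemma 2 to $\theta$ and $\Gamma$, and fix $y$ in the resulting ball. The exponent of $\theta$ is nonnegative because $\theta$ is bounded. Hence $\|D_y\theta\|\le C$ and $\|D_y\Gamma\|\le C\|\Gamma\|$ for small $t$.

The chain rule gives $J^*=H\,D_y\theta-D_y\Gamma$. Taking adjoints, we get $\|Jw\|\le C(\|Hw\|+\|\nabla L\|)$ for every unit $w$. This contradicts (4) for small $t$. $\square$

Fix $y$ as in Lemmas 5 and 6. Let $\mu_1\le\dots\le\mu_{2p}$ be the eigenvalues of $H(\theta)$, and let $\nu=\max\{0,-\mu_1\}$.

**Lemma 7.** *Let $\theta_*$ be a second-order point of $L$. Then $\ker H(\theta_*)=\ker J(\theta_*)$. If this space has real dimension $c\ge1$, then near $\theta_*$*
$$\sum_{l\le c}\mu_l\le C\big(\nu^2+\|\nabla L\|^2\big),\qquad \sum_{l\le c}\mu_l^2\le C\big(\nu^2+\|\nabla L\|^2\big). \tag{5}$$

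**Proof.** At $\theta_*$, Lemma 6 gives $\ker H\subset\ker J$. The reverse inclusion follows from (1) and $H\succeq0$.

At a nearby point, let $u_1,\dots,u_c$ be orthonormal eigenvectors for $\mu_1,\dots,\mu_c$, and put $M=\max_{l\le c}|\mu_l|$. The vectors $\mathrm iu_l$ are also orthonormal, so Ky Fan's principle gives
$$\sum_{l\le c}\langle\mathrm iu_l,H(\mathrm iu_l)\rangle\ge\sum_{l\le c}\mu_l .$$
By (1) and Lemma 6,
$$\sum_{l\le c}\mu_l\le\sum_{l\le c}\|Ju_l\|^2\le C\big(M^2+\|\nabla L\|^2\big).$$
Every eigenvalue is at least $-\nu$, so $M\le C(M^2+\|\nabla L\|^2)+c\nu$. Since $M\to0$ as $\theta\to\theta_*$, the term $CM^2$ can be absorbed. Thus $M\le C(\nu+\|\nabla L\|^2)$, and both bounds follow. $\square$

The dynamical step is the next proposition, whose proof is in Appendix B.

**Proposition 1.** *Let $\theta_*$ be a second-order point, with $\eta\|H(\theta_*)\|<2$ in the case of descent. Let $E=\ker H(\theta_*)$ have dimension $c\ge1$, and assume (5). If the orthogonal projection onto $E$ of the critical points near $\theta_*$ is null in $E$, then $\theta_*$ is thin.*

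**Proof of Theorem 4.** Let $\theta_*$ be the limit of a confined run. By Lemma 1, after discarding a null set of initial points, we may assume that $\theta_*$ is a second-order point and is not thin. Let $h=\operatorname{rank}J(\theta_*)$. Lemma 7 gives $c=2(p-h)$.

Suppose that $h<\kappa$. All nearby points have rank at least $h$. By Lemma 5, the nearby critical points form a countable union of smooth images of manifolds of dimension less than $c$. Their projection onto $E$ is null. Proposition 1 then makes $\theta_*$ thin, a contradiction.

Hence $h=\kappa$, and $J$ has constant rank near $\theta_*$. Locally $L=\widetilde L\circ\pi$ for a submersion $\pi$ with $\ker D\pi=\ker J$. By Lemma 7, $\widetilde L$ has a nondegenerate minimum at $\pi(\theta_*)$. So $\theta_*$ is a local minimum and $L-L(\theta_*)\le C\|\nabla L\|^2$ nearby. Lemma 1 gives the exponential rate. If $\kappa=n$, then $J^*r=0$ forces $r=0$.

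Finally, let $\kappa=n$ and let $\theta'$ be any local minimum. Local minima of analytic functions are Lyapunov stable for the flow [1]. By the Łojasiewicz inequality, all critical points near $\theta'$ have loss $L(\theta')$. So every flow run from a small neighborhood of $\theta'$ is confined and has limiting loss $L(\theta')$. Almost every such run has limiting loss zero, hence $L(\theta')=0$. $\square$

## 5 Conclusions

For complex polynomial and rational networks, the ability to fit generic data already implies that a gradient method fits it, from almost every initial point. For arbitrary meromorphic activations, unregularized gradient flow can fail only by leaving every compact subset of the parameter domain. Real networks have neither property at any width.

Three questions remain open. The first is whether the unregularized flow of a polynomial network can diverge with positive probability. The second is whether Theorem 2 has an analogue for deep networks with transcendental activations. The third is to bound $\lambda_0$ and the training time for specific architectures.

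---

# Supplementary Materials (Appendix)

## A Complete Proofs for Theorems 1 and 3

We use the following fact. If $q$ analytic functions on $\mathbb R^d$ are linearly independent, then their matrix of values at almost any $n$ points has rank $\min\{n,q\}$. Indeed, some minor of that size is a nonzero analytic function of the points.

### A.1 Proof of Theorem 1

i) Fefferman [11] gives a nonempty open set of real parameters on which two tanh networks compute the same function only if they differ by permutations and sign changes of neurons. His networks also apply tanh to the output, which is immaterial because tanh is injective on $\mathbb R$. So $\theta\mapsto f(\theta;\cdot)$ has finite fibers on this set.

Let $q$ be the largest dimension of $\operatorname{span}_l\,\partial_{\theta_l}f(\theta;\cdot)$ on this set, attained at $\theta^\circ$. Choose $q$ inputs on which the Jacobian has rank $q$ at $\theta^\circ$. By maximality, near $\theta^\circ$ every direction in the kernel of this Jacobian annihilates the derivative of $f(\theta;x)$ for all $x$. Thus $f(\theta;\cdot)$ is locally constant on the level set of those $q$ outputs, which is a manifold of dimension $p-q$. Hence $q=p$, and the fact above gives $\kappa=\min\{n,p\}$.

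ii) For $k\ge5$ and generic affine forms $\ell_1,\dots,\ell_m$, the polynomials $\ell_j^{k-1}$ and $x_l\ell_j^{k-1}$ span a space of dimension $\min\{m(d+1),\binom{d+k}k\}$ [4]. Up to the factor $k$, they are the parameter derivatives of $\sum_j\ell_j^k$. In a deeper network, choose the later layers so that $f=(\sum_j\ell_j^k)^{k^{D-2}}$. This multiplies all first-layer derivatives by the same nonzero polynomial, which preserves the dimension of their span. $\square$

### A.2 Proof of Theorem 3

Write $\tilde x=(x,1)$ and $f=b+\sum_{j\le m}v_j\sigma(w_j^\top\tilde x)$. First consider a single neuron, with $(b,v,w)$ near $(0,1,e_1)$. For tanh, let $I=\{1,\dots,d+1\}$ and consider the functions
$$1,\quad \sigma(w^\top\tilde x),\quad \sigma'(w^\top\tilde x)\tilde x_l\ \ (l\le d+1),\quad \sigma''(w^\top\tilde x)\tilde x_l\tilde x_{l'}\ \ (l\le l'\text{ in }I).$$
For $z^k$, fix $v=1$, omit the second function, and let $I=\{2,\dots,d+1\}$.

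At $w=e_1$ these functions are linearly independent. For $z^k$ they are distinct monomials. For tanh, the four groups have degrees $0,1,2,3$ in $\tanh\tilde x_1$, which is transcendental over the rational functions. There are at most $(d+3)^2/2\le n$ functions, so their sample vectors are independent for almost all inputs.

The single-neuron outputs therefore form, locally, a submanifold $\mathcal M\subset\mathbb R^n$. Its tangent space is spanned by the sample vectors other than those of the last group. For a normal vector $r$ at a point $u\in\mathcal M$ with parameters $(b,v,w)$, put
$$\phi(w')=\sum_ir_i\,\sigma(w'^\top\tilde x_i).$$
Normality gives $\sum_ir_i=0$, $\nabla\phi(w)=0$ and $\phi(w)=0$. For $z^k$, the last equality is Euler's identity.

Let $Y$ consist of the points $u-r$ with $r$ small and with the $I\times I$ block of $\nabla^2\phi(w)$ positive definite. Linear independence makes $Y$ nonempty, and the tubular neighborhood theorem makes it open. For such $r$ we have $\phi\ge0$ near $w$. For $z^k$, this holds first on the hyperplane $w'_1=w_1$ and then by homogeneity.

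Given $y=u-r\in Y$ and a width $m$, let $\theta_*$ have bias $b$, and $w_j=w$, $v_j=v/m>0$ for all $j$. Near $\theta_*$,
$$L(\theta)\ge L(\theta_*)+\langle r,F(\theta)-F(\theta_*)\rangle=L(\theta_*)+\sum_jv_j\phi(w_j)\ge L(\theta_*)=\tfrac12\|r\|^2>0 .$$

Part i) follows from Lyapunov stability, as at the end of the proof of Theorem 4. For ii), take a closed ball of radius $\rho$ about $\theta_*$ on which $L\ge L(\theta_*)$, and let $\|a-\theta_*\|<\rho/2$. The penalized loss is larger on the boundary than at $\theta_*$, so it has an interior minimum. $\square$

## B Complete Proofs for Theorem 4

It remains to prove Proposition 1. Put $N=2p$. Let $S(x)=I-\eta H(x)$ for descent. For the flow, let $S(x)=e^{-H(x)}$ and $\eta=1$. Let $P$ be the orthogonal projection onto $E$, and write $|\cdot|$ for $c$-dimensional measure.

Take a small closed ball $U$ about $\theta_*$, so that every orbit staying in $U$ is confined. On $U$, the functions $S$ and $\nu$ are Lipschitz, $\nu$ and $\eta\nu$ are at most $1$, and the eigenvalues of $S$ exceed $-1$. For a suitable constant multiple $g$ of $\|\nabla L\|$,
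$$\|\Phi(x)-x\|\le g(x),\qquad \|D\Phi(x)-S(x)\|\le g(x). \tag{6}$$
For the flow, (6) follows from Grönwall's inequality, since $\|\nabla L\|$ changes by a bounded factor in unit time.

Let $P_x$ be the spectral projection for the $c$ lowest eigenvalues of $H(x)$. By the spectral gap at $\theta_*$ it is Lipschitz, and we may assume that $\|P_x-P\|\le1/20$.

Suppose that the compact set of points whose orbits stay in $U$ has positive measure. By Fubini's theorem, it contains a compact subset $A$ of a translate of $E$ with $|A|>0$. For $x\in A$ write $x_j=\Phi^j(x)$, $g_j=g(x_j)$ and $\nu_j=\nu(x_j)$.

**Step 1: projection onto $E$.** Let
$$\mathcal C=\{\delta\ne0:\|\delta-P\delta\|\le\|P\delta\|/10\}.$$
The matrix $S(\theta_*)$ is the identity on $E$ and a strict contraction on $E^\perp$. So every matrix sufficiently close to it maps $\mathcal C$ into itself. If $U$ is small, this applies to $D\Phi$ and to its averages along segments in $U$.

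Hence differences of distinct points of $\Phi^j(A)$ lie in $\mathcal C$, and $D\Phi^j(x)$ maps $E\setminus\{0\}$ into $\mathcal C$. The map $\pi_j=P\Phi^j$ is therefore injective on $A$, with continuous absolute Jacobian $D_j>0$. By the area formula,
$$|\pi_j(A')|=\int_{A'}D_j\qquad\text{for Borel }A'\subset A. \tag{7}$$

**Step 2: volume contracts slowly.** We claim that, for $j\ge m$,
$$\log D_j\ge\log D_m-C-C\sum_{m\le i<j}(\nu_i^2+g_i). \tag{8}$$
On $\mathcal C$, both $P$ and $P_x$ shrink lengths by a factor of at most $2$. So $D_j$ is within a factor $2^c$ of the volume factor $\Delta_j$ of $P_{x_j}D\Phi^j|_E$.

For $v\in D\Phi^j(E)$, the bounds (6) and the Lipschitz property of $P_x$ give
$$\big\|P_{x_{j+1}}D\Phi(x_j)v-S(x_j)P_{x_j}v\big\|\le Cg_j\|P_{x_j}v\| .$$
On the range of $P_{x_j}$, the map $S(x_j)$ is close to the identity. Its log-determinant there is at least
$$-\eta\sum_{l\le c}\mu_l-\eta^2\sum_{l\le c}\mu_l^2 .$$
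By (5), $\log\Delta_{j+1}\ge\log\Delta_j-C(\nu_j^2+g_j)$. Summing proves (8).

**Step 3: few points linger.** Fix a small $b>0$, depending only on $\eta$, $N$ and the Lipschitz constants. For $T\ge1$, call a point $z\in\Phi^j(A)$ *$T$-slow* if
$$\nu(z)>0\qquad\text{and}\qquad\sum_{0\le i<T/\nu(z)}g(\Phi^iz)\le b\,\nu(z).$$
Put $\gamma=\eta/(8N)$. We claim that, uniformly in $j$,
$$\big|P\{z\in\Phi^j(A):z\text{ is }T\text{-slow}\}\big|\le Ce^{-\gamma T}. \tag{9}$$

By Vitali's lemma, there are slow points $z_l$ such that the balls $B(z_l,b\nu(z_l))$ are disjoint and their fivefold dilates cover all slow points. Differences of the $z_l$ lie in $\mathcal C$. So the balls in $E$ with centers $Pz_l$ and radii $b\nu(z_l)/2$ are disjoint, which gives
$$\sum_l\nu(z_l)^c\le C .$$

Fix one center $z$, and put $\nu=\nu(z)$ and $V=U\cap \bar B(z,7b\nu)$. We have $g(z)\le b\nu$. For small $b$, every $x\in V$ therefore satisfies
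$$\nu/2\le\nu(x)\le2\nu,\qquad \|D\Phi(x)-S(z)\|\le \eta\nu/(4N).$$
Every slow point in $B(z,5b\nu)$ stays in $V$ for at least $T/(2\nu)$ steps. The largest eigenvalue of $S(z)$ is at least $1+\eta\nu$, so Lemma 8 of Appendix C applies with $s=\eta\nu$.

Let $u$ be a unit vector in the range of the projection $\Pi$ of that lemma. It lies in the range of $P_z$, so $\|u-Pu\|\le1/20$. Suppose that two slow points in $B(z,5b\nu)$ have a difference $\delta$ with $P\delta=tPu$. Since $\delta\in\mathcal C$, we get $\|\delta-tu\|\le|t|/5$. Hence $\|\Pi\delta\|\ge\|\delta-\Pi\delta\|$, and Lemma 8 gives
$$\|\delta\|\le28b\nu\Big(1+\frac{\eta\nu}{2N}\Big)^{-T/(2\nu)}\le28b\nu\,e^{-\gamma T}.$$

Thus every line parallel to $Pu$ meets the projection of these slow points in a set of diameter at most $28b\nu e^{-\gamma T}$. By Fubini's theorem, that projection has measure at most $C\nu^ce^{-\gamma T}$. Summing over the centers proves (9).

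**Step 4: volume survives.** Let $\varepsilon\in(0,1)$ be a small constant, chosen below. By Lemma 1, each orbit from $A$ converges and satisfies $\sum_jg_j\log(j+3)<\infty$. By Egorov's theorem, there are $m$ and a compact set $A_1\subset A$ with $|A_1|>0$, on which $x_j$ converges uniformly and
$$\sum_{j\ge m}g_j\log(j+3)\le\varepsilon .$$

For $\Lambda\ge1$, put $T_j=\Lambda\log(j+3)$. For $x\in A_1$, let $\tau(x)$ be the first $j\ge m$ at which $x_j$ is $T_j$-slow, and let $\tau=\infty$ if there is none. We claim that
$$\sum_{m\le i<\tau}\nu_i^2\le8\Lambda\varepsilon/b. \tag{10}$$

Cover $[m,\tau)$ by consecutive blocks, starting at $j=m$. If $\nu_j=0$, the block is $\{j\}$ and contributes nothing. Otherwise, since $x_j$ is not $T_j$-slow, there is a least $k$ with
$$g_j+\dots+g_{j+k-1}>b\nu_j,\qquad\text{and}\qquad k\le\lceil T_j/\nu_j\rceil\le2T_j/\nu_j .$$
Take the block $[j,j+k)$. Within it $\|x_i-x_j\|\le b\nu_j$, so $\nu_i\le2\nu_j$. Hence
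$$\sum_{j\le i<j+k}\nu_i^2\le8T_j\nu_j\le\frac8b\sum_{j\le i<j+k}T_ig_i .$$
Adding the blocks proves (10).

Choose $\varepsilon$ so that $8C\varepsilon/b\le\gamma/2$, where $C$ is the constant in (8). Then (8) and (10) give
$$D_j\ge d_0e^{-\gamma\Lambda/2}\qquad\text{for all finite }j\text{ with }m\le j\le\tau, \tag{11}$$
where $d_0>0$ does not depend on $\Lambda$ or $x$. By (7), (9) and (11),
$$|\{\tau=j\}|\le Cd_0^{-1}e^{\gamma\Lambda/2}(j+3)^{-\gamma\Lambda}\le Cd_0^{-1}(j+3)^{-\gamma\Lambda/2}.$$
The sum over $j$ tends to zero as $\Lambda\to\infty$. Fix $\Lambda$ so large that $|\{\tau=\infty\}|>0$. Then (7) and (11) give
$$\inf_{j\ge m}|\pi_j(A_1)|>0 .$$

However, $\pi_j$ converges uniformly on $A_1$ to a continuous map $\pi_\infty$. The set $\pi_\infty(A_1)$ is compact, and it is null because it consists of projections of critical points. The measure of its $\delta$-neighborhood tends to zero with $\delta$. Hence $|\pi_j(A_1)|\to0$, a contradiction. $\square$

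## C Complete Proofs for Useful Lemmas

The following is a quantitative form of the usual invariant-cone argument.

**Lemma 8.** *Let $S$ be a real symmetric $N\times N$ matrix whose eigenvalues are at least $-1$ and whose largest eigenvalue is at least $1+s$, where $s>0$. There is a nonzero spectral projection $\Pi$ of $S$, for eigenvalues greater than $1$, with the following property.*

*Let $V$ be convex, with $\|D\Phi-S\|\le s/(4N)$ on $V$. Suppose that two orbits lie in $V$ at times $0,\dots,k$, and that their initial difference $\delta$ satisfies $\|\Pi\delta\|\ge\|\delta-\Pi\delta\|$. Then*
$$\|\delta\|\le2\operatorname{diam}(V)\,\big(1+s/(2N)\big)^{-k}.$$

**Proof.** Divide $(1,1+s)$ into $N$ equal open intervals. One of them contains no eigenvalue. Let $\bar s$ be its midpoint, and let $\Pi$ be the spectral projection for the eigenvalues above $\bar s$. Then $S$ expands the range of $\Pi$ by at least $\bar s+s/(2N)$, and has norm at most $\bar s-s/(2N)$ on its orthogonal complement.

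The next difference $\delta'$ equals $S\delta$ up to an error of norm at most $\frac s{4N}\|\delta\|\le\frac s{2N}\|\Pi\delta\|$. Hence
$$\|\Pi\delta'\|\ge\bar s\|\Pi\delta\|\ge\|\delta'-\Pi\delta'\| .$$
By induction, $\bar s^{\,k}\|\Pi\delta\|\le\operatorname{diam}V$. The claim follows from $\bar s\ge1+s/(2N)$ and $\|\delta\|\le2\|\Pi\delta\|$. $\square$

**Proof of Lemma 1.** i) Convergence is the theorem of Łojasiewicz [18] for the flow, and of Absil, Mahony and Andrews [2] for descent. Put $\epsilon_j=\mathcal L(\theta_j)-\mathcal L(\theta_*)\ge0$. For large $j$, sufficient decrease and the Łojasiewicz inequality give
$$\|\nabla\mathcal L(\theta_j)\|^2\le C(\epsilon_j-\epsilon_{j+1}),\qquad \epsilon_j^{\vartheta}\le C\|\nabla\mathcal L(\theta_j)\|,$$
for some $\vartheta\in[1/2,1)$. It follows that
$$\|\nabla\mathcal L(\theta_j)\|\le C\big(\epsilon_j^{1-\vartheta}-\epsilon_{j+1}^{1-\vartheta}\big),\qquad \epsilon_j^{2\vartheta}\le C(\epsilon_j-\epsilon_{j+1}).$$
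The second inequality makes $\epsilon_j$ decay polynomially, and exponentially if $\vartheta=1/2$. Summing the first gives the stated rates.

ii) At such a limit, $D\Phi$ is symmetric, has no eigenvalue below $-1$, and has an eigenvalue above $1$. Apply Lemma 8 on a small ball $V$ and let $k\to\infty$. The set of points whose orbit stays in $V$ meets each translate of the range of $\Pi$ at most once, so it is null.

iii) Preimages of null sets under $\Phi$ are null. For the flow, $\Phi$ is a diffeomorphism onto its image. For descent, $\det(I-\eta\nabla^2\mathcal L)$ is nonzero at a chosen point for all but at most $2p$ values of $\eta$. By analyticity, $\Phi$ is then a local diffeomorphism off a null set.

Cover the thin points by countably many of their defining neighborhoods. A run converging to a thin point eventually stays in one of them. Its initial point thus lies in a countable union of iterated preimages of null sets. $\square$
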